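# How many penalty levels does multiple penalized regularization need?

Claude

*Autonomous unpublished manuscript*

Multiple penalized regularization splits the covariates of a linear model into $K$ clusters and gives each cluster its own Elastic Net penalty. In this paper, we determine the cost of using $K$ penalty levels instead of one level per covariate. The criterion is the maximal prediction risk over $q$-sparse coefficients, $q\ge2$, under Gaussian noise and a standardized design with restricted eigenvalue $\kappa\le1/4$. We compare penalties that are chosen from the design and keep the estimation error bounded. The largest possible ratio between the risks of the best $K$-level penalty and the best even convex coordinatewise penalty has exact order $1+1/(\kappa K^2)$. Hence order $\kappa^{-1/2}$ levels always suffice and are sometimes necessary. For clusters fixed in advance, the lower bound persists under oracle tuning. We also show that, for $q\ge340$ and fixed thresholds, clustering by correlation with the response can forfeit the whole gain.

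**Keywords and phrases:** Penalty levels, Weighted Lasso, Restricted eigenvalue, Lower bound, Hales–Jewett theorem.

## 1. INTRODUCTION

Covariates in financial and genetic data are correlated to very different degrees, and one tuning parameter may not suit them all. Cao, Wang and Yang [4] proposed Multiple penalized regularization (MPR), which sorts the covariates into $K$ clusters by correlation level and penalizes each cluster separately. Their $\ell_2$ error bound has order $\sigma\kappa^{-1}\sqrt{q\log p/n}$, where $\kappa$ is a restricted eigenvalue. This is the usual bound for the Lasso [14, 2], and $K$ does not appear in it. It is thus natural to ask what additional levels can achieve.

Several lower bounds are known for correlated designs. Bellec [1] and van de Geer [15] showed that the compatibility constant cannot be removed from the prediction error of the Lasso. Pathak and Ma [10] proved that the oracle-tuned Lasso can be suboptimal for estimation. Zhang, Wainwright and Jordan [18] constructed a design on which every convex coordinatewise penalty, multiplied by one oracle-tuned scalar, misses the fast prediction rate. On their design, no choice of weights restores that rate.

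On other designs, weights help greatly. Kelner, Koehler, Meka and Rohatgi [7] showed that rescaling repairs the Lasso in latent factor models. Their scales are found by repeated halving, so accuracy up to a constant factor is enough there. Zhang and Bu [17] studied SLOPE with few levels, where the levels are attached to ranks rather than to covariates. To our knowledge, no earlier work determines how many levels are needed to compete with the best weights on a general design.

We answer this question for the maximal prediction risk over $q$-sparse vectors, with $q\ge2$ and $\kappa\le1/4$. The penalties compared depend only on the design and have bounded estimation error. A rounding algorithm turns any such even convex coordinatewise penalty into a $K$-level Lasso, at the cost of a factor $O(1+1/(\kappa K^2))$. This factor does not involve $n$, $p$ or $q$.

We then construct designs on which this factor is unavoidable. For any clusters chosen from the design, the lower bound holds simultaneously for all convex penalties that are symmetric under sign changes and under permutations within clusters. The general construction needs a very large $n$. A second construction has polynomial size when $q\ge340K^2$, and it also shows that the $\ell_2$ bound of [4] is sharp for their two-step procedure.

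Section 2 gives the setting and the rounding algorithm. Section 3 states the results, Section 4 constructs the designs, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHOD

Consider the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ is fixed and $\beta$ has at most $q$ nonzero entries, $2\le q\le p$. The design is standardized, so that $C=X^{\mathrm T}X/n$ has unit diagonal. For a finite convex penalty $P$, let
$$\hat\beta_P\in\arg\min_b\Big\{\tfrac12\|y-Xb\|_2^2+P(b)\Big\}.$$
Given a partition $A_1,\dots,A_K$ of the covariates, MPR uses one Elastic Net penalty [19] per cluster:
$$P(b)=\sum_{k=1}^K\Big(\lambda_{1,k}\|b_{A_k}\|_1+\tfrac12\lambda_{2,k}\|b_{A_k}\|_2^2\Big).\tag{1}$$

We use two larger classes, both of which contain (1).

- A penalty is *coordinatewise* if $P(b)=\sum_j\phi_j(b_j)$ with each $\phi_j$ even and convex.
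- A convex penalty is *cluster-symmetric* if it is invariant under sign changes of the coordinates and under permutations within each $A_k$. Examples are SLOPE [3], and the Group Lasso [16] and Sparse Group Lasso [13] with groups $A_k$.

Call $P$ *stable* if $\sup_{\|\beta\|_0\le q}E\|\hat\beta_P-\beta\|_2<\infty$ for some measurable choice of minimizer. Define
$$R(P)=\sup_{\|\beta\|_0\le q}\frac1nE\|X(\hat\beta_P-\beta)\|_2^2$$
for stable $P$, and put $R(P)=\infty$ otherwise. If $C$ is nonsingular, a bounded prediction risk already implies stability.

Let $R_K$ be the infimum of $R(P)$ over penalties (1) with at most $K$ clusters. Let $R_\infty$ be the infimum over all coordinatewise penalties. In both infima, the penalty may depend on $X$, $q$ and $\sigma$. Clearly $R_K\ge R_\infty$.

**Algorithm**

The input is $K$ and a coordinatewise penalty with finite slopes $w_j=\lim_{t\to\infty}\phi_j(t)/t$. Put
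$$m=\lceil K/2\rceil,\qquad \tau=2\Big(n\sigma^2+\frac1q\max_{|S|=q}\|w_S\|_2^2\Big)^{1/2},\qquad \delta=\tau/m.$$

*Step 1. Round the large weights down.* Set $\bar w_j=m\tau/\lceil m\tau/w_j\rceil$ if $w_j>\tau$, and $\bar w_j=w_j$ otherwise.

*Step 2. Round all weights up.* Set $w_j'=\delta\big(1+\max\{1,\lceil\bar w_j/\delta\rceil\}\big)$.

The output is $P'(b)=\sum_jw_j'|b_j|$.

The weights $\bar w_j\le\tau$ produce at most $m$ values of $w'_j$, and the others produce at most $m-1$. Hence $P'$ has the form (1) with at most $K$ clusters.

## 3. THEORETICAL RESULTS

Throughout, $c$ and $c'$ denote positive absolute constants. We use the Restricted Eigenvalue condition [2, 4] with cone constant 3.

**Condition 1.** *For every $S$ with $|S|=q$ and every $v$ with $\|v_{S^c}\|_1\le3\|v_S\|_1$, we have $v^{\mathrm T}Cv\ge\kappa\|v\|_2^2$.*

**Theorem 1.** *Suppose Condition 1 holds. Let $K\ge1$, and let $P$ be a coordinatewise penalty with $R(P)<\infty$. Then its slopes are finite, and the output of the algorithm satisfies*
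$$R(P')\le\Big(4+\frac{10}{K\sqrt\kappa}\Big)^2R(P).$$

**Remark 1.** The largest weight may be of order $\tau\sqrt q$, which is too large for a uniform grid of mesh $\delta$. Step 1 treats the large weights coarsely. The resulting error is small because a covariate with a large weight can be exchanged into the support (Lemma 2).

We next show that Theorem 1 cannot be improved, even if an oracle selects the penalty after seeing $\beta$ and $\epsilon$.

**Theorem 2.** *Let $q\ge2$ and $0<\kappa\le1/4$. For all $n\ge n_0(q,\kappa)$ and $n/2\le p\le n^2$, there is a design satisfying Condition 1 with the following properties.*

*(a) A weighted Lasso with at most $\kappa^{-1/2}+1$ levels has $R(P)\le c'\sigma^2q\log p/n$.*

*(b) Let $K\le\kappa^{-1/2}$, and fix any partition into $K$ clusters. There is a $q$-sparse $\beta$ such that, with probability at least $1-\frac23n^{-c}$,*
$$\|\hat\beta_P-\beta\|_2^2\ge\frac{c\,\sigma^2q\log p}{\kappa^2K^2n}\qquad\text{and}\qquad\frac1n\|X(\hat\beta_P-\beta)\|_2^2\ge\frac{c\,\sigma^2q\log p}{\kappa K^2n}\tag{2}$$
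*simultaneously for all cluster-symmetric penalties $P$ and all their minimizers.*

**Corollary 1.** *For all $q\ge2$, $0<\kappa\le1/4$ and $K\ge1$,*
$$c\Big(1+\frac1{\kappa K^2}\Big)\le\sup_X\frac{R_K}{R_\infty}\le200\Big(1+\frac1{\kappa K^2}\Big),$$
*where the supremum is over standardized designs of any size that satisfy Condition 1.*

**Remark 2.** The lower bound uses two effects identified by Bellec [1]: small penalties let noise through, and large penalties bias large signals. The new ingredient is the design. One weight vector controls the bias for every support, while every partition into few clusters fails on some support.

The threshold $n_0$ comes from Ramsey theory and is enormous. The next result has polynomial size. It also covers the clustering step of [4], which uses thresholds $0<r^*_{K-1}<\dots<r^*_1<1$. We need only one property of that step: a covariate whose absolute sample correlation with $y$ is below every threshold is placed in $A_K$.

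**Theorem 3.** *Let $q\ge340$, $0<\kappa\le1/4$, $n\ge(2q/\kappa)^{20}$ and $n/2\le p\le n^2$. There is a design satisfying Condition 1 with the following properties.*

*(a) $R_K\le c'\sigma^2q\log p/n$ for every $K\ge\kappa^{-1/2}$.*

*(b) The conclusion of Theorem 2(b) holds for every $K\le\min\{\kappa^{-1/2},\sqrt{q/340}\}$.*

*(c) Fix any number of clusters and any thresholds. There is a $q$-sparse $\beta$ such that, with probability at least $1-\frac23n^{-c}$, the two-step estimator of [4] satisfies (2) with $K$ replaced by $1$, simultaneously for all tuning parameters.*

**Remark 3.** By part (c), the order $\sigma\kappa^{-1}\sqrt{q\log p/n}$ in Theorem 1 of [4] cannot be reduced by adding levels or by better tuning. Part (a) shows that the loss in prediction comes from the clustering step. On the same design, other clusters reduce the risk by a factor of order $1/\kappa$.

## 4. EXAMPLES

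### 4.1 Designs from line systems

A *line system* is a finite set of points together with $N$ subsets of size $q$, called lines, any two of which share at most one point. A *grid* consists of two disjoint families of $q$ lines, called rows and columns, which partition the same $q^2$ points. All our systems contain a grid, so $N\ge2q$. Incidence matrices of line systems are familiar in compressed sensing; see Liu and Xia [8].

Attach to every point $x$ a Euclidean vector $\theta_x$ with $\|\theta_x\|_2\le1$. For a line $e$ with indicator vector $\mathbf 1_e$, set
$$Y_e=\Big(q^{-1/2}\mathbf 1_e,\ 1,\ q^{-1}\sum_{x\in e}\theta_x\Big),\qquad \nu_e=\|Y_e\|_2\in[\sqrt2,\sqrt3].$$
Define the $N\times N$ correlation matrix
$$\Gamma=(1-2\kappa)\Big(\frac{\langle Y_e,Y_{e'}\rangle}{\nu_e\nu_{e'}}\Big)_{e,e'}+2\kappa I.$$

Given a grid, let $h_e=\nu_e$ on its rows, $h_e=-\nu_e$ on its columns, and $h_e=0$ elsewhere. The vectors $Y_e$ have the same sum over the rows as over the columns. Therefore
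$$\Gamma h=2\kappa h,\qquad\|h\|_2^2\le6q.\tag{3}$$

Assume
$$n\ge(N/\kappa)^{20},\qquad n/2\le p\le n^2.\tag{4}$$
In particular, $n\ge2^{80}$. The design consists of the following centered covariates, placed in mutually orthogonal subspaces:

- $B=\lfloor n/(4N)\rfloor$ *blocks*, each with correlation matrix $\Gamma$;
- one *isolated* covariate;
- $p-BN-1$ *fillers*, whose pairwise correlations are at most $\kappa/(16q)$ in absolute value.

At least $n/2$ dimensions are available for the fillers. By Hoeffding's inequality, random sign vectors in these dimensions violate the correlation bound with probability at most $p^2\exp\{-n\kappa^2/(1024q^2)\}<1$. Hence the fillers exist. When $p<n$, they can be taken orthogonal, and then $C\succeq2\kappa I$.

A vector in the cone of Condition 1 satisfies $\|v\|_1^2\le16q\|v\|_2^2$. Thus
$$v^{\mathrm T}Cv\ge2\kappa\|v\|_2^2-\frac{\kappa}{16q}\|v\|_1^2\ge\kappa\|v\|_2^2,$$
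and Condition 1 holds.

The good weights will be proportional to $1/\nu_e$. They give every line of a grid the same weighted mass in $h$, so that $q$ lines carry exactly half of the total. With few levels this balance is lost, and the small eigenvalue in (3) magnifies the imbalance.

### 4.2 Two line systems

**Example 1 (many correlation levels).** The product of line systems with point sets $V_1,\dots,V_M$ has point set $V_1\times\dots\times V_M$. A line in *direction* $l$ lets coordinate $l$ run through a line of the $l$th system and fixes the other coordinates. The product is again a line system.

Take $M=\lfloor\kappa^{-1/2}\rfloor+1$, and take the factors given by Lemma 5 for $M-1$ colors. Choose unit vectors with
$$\langle\theta_x,\theta_{x'}\rangle=\prod_{l:\,x_l\ne x'_l}\rho_l,\qquad\rho_l\in[0,1].$$
They exist because this matrix is a Kronecker product of equicorrelation matrices. A line in direction $l$ has $\nu_e^2=2+\rho_l+(1-\rho_l)/q$, which can take any value in $[5/2,3]$. Choose the correlation levels $\rho_l$ so that
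$$\nu_e=1.6+\frac{l}{10M}\quad\text{for lines in direction }l.$$

**Example 2 (one grid).** Take the points $\{1,\dots,q\}^2$ with their $q$ rows and $q$ columns, so that $N=2q$. Let $\theta_{(i,j)}\in[0,1]$ be a scalar depending only on $i$, chosen so that row $i$ has $\nu_e=\sqrt2+i/(4q)$.

## 5. CONCLUSION

Among stable penalties chosen from the design, the worst-case price of using $K$ levels has order $1+1/(\kappa K^2)$ in prediction risk, for every $q\ge2$ and $\kappa\le1/4$. Rounding attains this order. Oracle tuning and other cluster-symmetric penalties do not improve it.

The algorithm starts from given weights and does not find the best ones. For estimation error we have proved lower bounds but no matching comparison theorem. Among clustering rules that use the response, we have treated only that of [4] with fixed thresholds. Rules based on a pilot estimate remain to be studied.

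## APPENDIX

We replace $X$, $y$, $\beta$ and $w$ by $X/\sqrt n$, $y/\sigma$, $\sqrt n\beta/\sigma$ and $w/(\sigma\sqrt n)$. Thus $\epsilon\sim N(0,I_n)$, the columns have unit length, $C=X^{\mathrm T}X$, and risks are measured in units of $\sigma^2/n$. Write $W=X^{\mathrm T}\epsilon$. The Karush–Kuhn–Tucker condition is
$$z:=W-C(\hat\beta_P-\beta)\in\partial P(\hat\beta_P).\tag{5}$$

We first describe the error at large signals. This argument follows Oymak and Hassibi [9] and Bellec [1]. For $s\in\{0,\pm1\}^p$ with support $S$ of size $q$, define
$$Z_s=\sup_{\|Xv\|_2\le1}\Big\{W^{\mathrm T}v-\sum_{j\in S}w_js_jv_j-\sum_{j\notin S}w_j|v_j|\Big\}.$$

**Lemma 1.** *Suppose Condition 1 holds, and let $P$ be coordinatewise with $R=R(P)<\infty$. Then its slopes are finite, $EZ_s^2\le R$ for every such $s$, and $q+\|w_S\|_2^2\le R$ whenever $|S|=q$.*

*Proof of Lemma 1.* Take $\beta=ts$ and put $v_t=\hat\beta_P-\beta$. By stability, $v_t/t\to0$ almost surely along a sequence $t\to\infty$. Along this sequence, the vector in (5) satisfies $|z_j|\le w_j$ for all $j$, and $z_j\to s_jw_j$ for $j\in S$.

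Since $\|Xv_t\|_2\ge|z_j|-|W_j|$, Fatou's lemma shows that $w_j<\infty$ for $j\in S$. As $S$ is arbitrary, all slopes are finite.

If $\|Xv\|_2\le1$, then $\|Xv_t\|_2\ge v^{\mathrm T}Cv_t=W^{\mathrm T}v-z^{\mathrm T}v$. Hence $\liminf\|Xv_t\|_2\ge Z_s\ge0$, and Fatou's lemma gives $EZ_s^2\le R$.

The principal submatrix $C_S$ is nonsingular by Condition 1. Let $a=(w_js_j)_{j\in S}$. Restricting the supremum to vectors supported on $S$ gives
$$R\ge E\|C_S^{-1/2}(W_S-a)\|_2^2=q+a^{\mathrm T}C_S^{-1}a.$$
Average over the signs and use $(C_S^{-1})_{jj}\ge1$. □

Let $H=\{j:w_j>\tau\}$. Any $q$ weights have sum of squares at most $q\tau^2/4$. It follows that $|H|<q$, and then that
$$\sum_{j\in H}w_j^2\le q\tau^2/4,\qquad|H|\le q/4.\tag{6}$$
Write $\Phi(w,S,v)=\sum_{j\in S}w_j|v_j|-\sum_{j\notin S}w_j|v_j|$.

**Lemma 2.** *For every $v$ and every $S$ with $|S|=q$, there is $S'\subseteq S\cup H$ with $|S'|=q$ and*
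$$\Phi(\bar w,S,v)\le\Phi(w,S',v)+\frac\delta3\|v_S\|_1.$$

*Proof of Lemma 2.* Write $\bar w_j=(1-\eta_j)w_j$, with $\eta_j=0$ outside $H$. For $j\in H$ we have $0\le1/\bar w_j-1/w_j\le1/(m\tau)$. Hence $0\le\eta_j\le w_j/(m\tau)\le w_j^2/(m\tau^2)$, and (6) gives $\sum_j\eta_j\le q/(4m)$.

Put $U=S\cup H$ and $u_j=w_j|v_j|$. Let $S'$ index the $q$ largest $u_j$ in $U$, and let $t=\min_{j\in S'}u_j$. Then
$$\sum_{S'}u_j-\sum_{U\setminus S'}u_j=\sum_U|u_j-t|+(2q-|U|)t,$$
whereas
$$\sum_S(1-\eta_j)u_j-\sum_{U\setminus S}(1-\eta_j)u_j\le\sum_U|(1-\eta_j)u_j-t|+(2q-|U|)t.$$
We have $|(1-\eta_j)u_j-t|\le|u_j-t|+\eta_jt$, and the terms outside $U$ agree. Therefore
$$\Phi(\bar w,S,v)-\Phi(w,S',v)\le\frac{tq}{4m}.$$
By (6), $S'$ contains at least $3q/4$ elements of $S\setminus H$. Each of them satisfies $t\le\tau|v_j|$. Thus $t\le4\tau\|v_S\|_1/(3q)$, which proves the claim. □

*Proof of Theorem 1.* Fix $\beta$ and a set $S$ of size $q$ containing its support. Let $v=\hat\beta_{P'}-\beta$. By (5) and convexity,
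$$\|Xv\|_2^2\le W^{\mathrm T}v+P'(\beta)-P'(\beta+v)\le W^{\mathrm T}v+\Phi(w',S,v).$$
Step 2 gives $\delta\le w'_j-\bar w_j\le2\delta$. Together with Lemma 2, this yields
$$\Phi(w',S,v)\le\Phi(w,S',v)+\tfrac73\delta\|v_S\|_1-\delta\|v_{S^c}\|_1.$$

Let $Z$ be the maximum of $Z_s$ over the sign vectors with $q$ nonzero entries, all in $S\cup H$. Choose $s$ supported on $S'$ with $s_jv_j=-|v_j|$ there. Homogeneity gives $W^{\mathrm T}v+\Phi(w,S',v)\le Z\|Xv\|_2$. This also holds when $Xv=0$, because $Z_s$ is finite. Hence
$$\|Xv\|_2^2\le Z\|Xv\|_2+\tfrac73\delta\|v_S\|_1-\delta\|v_{S^c}\|_1.\tag{7}$$

If $\|v_{S^c}\|_1\le3\|v_S\|_1$, Condition 1 gives $\|v\|_2\le\|Xv\|_2/\sqrt\kappa$, and so
$$\|Xv\|_2\le Z+\tfrac73\delta\sqrt{q/\kappa}.\tag{8}$$
Otherwise, (7) gives $\|Xv\|_2^2+\delta\|v\|_1/6\le Z\|Xv\|_2$. Then (8) holds again, and $\|v\|_1\le3Z^2/(2\delta)$. The two cases show that $P'$ is stable once $EZ^2<\infty$.

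Each $Z_s$ is a 1-Lipschitz function of $\epsilon$ with mean at most $\sqrt R$. There are at most $3^{5q/4}\le e^{2q}$ sign vectors in the maximum. Gaussian concentration and a union bound give
$$\Pr\big(Z>\sqrt R+2\sqrt q+x\big)\le e^{-x^2/2},\qquad x\ge0.$$
Since $2\le q\le R$, we obtain $(EZ^2)^{1/2}\le\sqrt R+2\sqrt q+\sqrt2\le4\sqrt R$.

Finally, Lemma 1 gives $\tau\le2\sqrt{R/q}$, so $\delta\sqrt q\le4\sqrt R/K$. Substituting both bounds into (8) proves the theorem. □

We now turn to the designs of Section 4.1 and assume (4). For covariates outside the blocks, let $\nu_j$ equal the value $\nu_e$ of one fixed line. The next proof uses the coherence argument of Fuchs [5], with a separate dual system as in Schnass and Vandergheynst [11].

**Lemma 3.** *Let $\lambda=10\sqrt{\log p}$ and $P(b)=\lambda\sum_j|b_j|/\nu_j$. Then $R(P)\le57\lambda^2q+2N+5$.*

*Proof of Lemma 3.* Call each block a group, and let the remaining covariates form one more group. Different groups span orthogonal subspaces.

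Let $T$ be a subset of a group with $t=|T|\le q$, and let $a\in[-1,1]^T$. We claim that the span of the group contains a vector $r$ with
$$\nu_jX_j^{\mathrm T}r=a_j\ \ (j\in T),\qquad|\nu_jX_j^{\mathrm T}r|\le\gamma\ \ (j\notin T),\qquad\|r\|_2\le5\sqrt t.\tag{9}$$
Here $\gamma=1$ if the group is a block and $t>q/2$, and $\gamma=1/3$ otherwise.

For a block, put $d_e=(2\sqrt q\,\mathbf 1_e,-1,0)/(2q-1)$. Then
$$\langle d_e,Y_{e'}\rangle=\frac{2|e\cap e'|-1}{2q-1},$$
which equals $1$ if $e=e'$ and $\pm1/(2q-1)$ otherwise. By diagonal dominance, there is $d=\sum_{e\in T}\alpha_ed_e$ with $\langle d,Y_e\rangle=a_e$ on $T$ and $\|\alpha\|_\infty\le(2q-1)/(2q-t)$. Consequently
$$|\langle d,Y_e\rangle|\le\frac t{2q-t}\le\gamma\ \ (e\notin T),\qquad\|d\|_2^2\le\frac{4q(tq+t^2)+t^2}{(2q-t)^2}\le9t.$$
The columns of the block are isometric to the vectors $(\sqrt{1-2\kappa}\,Y_e/\nu_e,\sqrt{2\kappa}\,\xi_e)$, where the $\xi_e$ are orthonormal. Projecting $(d/\sqrt{1-2\kappa},0)$ onto their span gives (9).

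For the last group, all correlations are at most $1/(64q)$ and $\nu_j$ is constant. Take $\alpha=C_T^{-1}a$, so that $\|\alpha\|_\infty\le2$. Then $r=\sum_{j\in T}\alpha_jX_j/\nu_j$ satisfies (9).

Now put $v=\hat\beta_P-\beta$. If $X^{\mathrm T}u\in\partial P(\beta)$, then (5) and monotonicity of $\partial P$ give $\|Xv\|_2\le\|\epsilon-u\|_2$. We construct such a vector $u$ on each group separately, and set $u=\epsilon$ on the orthogonal complement of all columns. For a given group, let $T$ be its part of the support of $\beta$, and let $\Pi$ be the projection onto its span. There are two choices.

1. Take $u=\lambda r$ with $a=\mathrm{sign}(\beta_T)$. This is always valid, and it contributes at most $2\|\Pi\epsilon\|_2^2+50\lambda^2t$ to $\|\epsilon-u\|_2^2$.
2. If $\gamma=1/3$ and $\|W\|_\infty\le\lambda/4$, take $u=\Pi\epsilon+\frac32\lambda r$ with $a_j=\frac23(\mathrm{sign}(\beta_j)-\nu_jW_j/\lambda)$. Off $T$ we have $|\nu_jX_j^{\mathrm T}u|\le\sqrt3\lambda/4+\lambda/2\le\lambda$, so this is valid. It contributes at most $57\lambda^2t$.

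Use the second choice whenever it is available. At most one block has $t>q/2$, and for that block $E\|\Pi\epsilon\|_2^2=N$. Also $\Pr(\|W\|_\infty>\lambda/4)\le2p^{-2}$. By the Cauchy–Schwarz inequality, the noise terms on this event contribute at most $2\sqrt{3p^2}\sqrt{2p^{-2}}<5$ in expectation. This proves the risk bound.

For stability, let $S$ be a set of size $q$ containing the support. Inside the cone of Condition 1, $\|v\|_2\le\|Xv\|_2/\sqrt\kappa$. Outside it, the inequality
$$\|Xv\|_2^2\le\|\epsilon\|_2\|Xv\|_2+\frac{\lambda}{\sqrt2}\|v_S\|_1-\frac{\lambda}{\sqrt3}\|v_{S^c}\|_1$$
gives $\|v\|_1\le c'\|\epsilon\|_2^2/\lambda$. □

For the lower bound, suppose the lines of a block are divided among clusters $A_1,\dots,A_K$. We call a subset $S$ of a grid $G$ *unbalanced* if the numbers
$$\Delta_k=\sum_{e\in S\cap A_k}\nu_e-\sum_{e\in(G\setminus S)\cap A_k}\nu_e$$
are all nonnegative and $\Delta:=\sum_k\Delta_k\ge q/(34K)$.

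**Lemma 4.** *Let $K\le\kappa^{-1/2}$ and $q'\le q$. Suppose that every division of the line system into $K$ clusters admits an unbalanced set of size at most $q'$. Fix a partition of all block covariates into $K$ clusters. Then there are $q'$-sparse coefficients on the block covariates, and an event of probability at least $1-4n^{-1/4}-\frac12n^{-c}$, with the following property.*

*On this event, (2) holds for all minimizers of all convex penalties that are invariant under sign changes and under permutations within these clusters. The coefficients outside the blocks may be arbitrary.*

*Proof of Lemma 4.* **Choice of the signal.** Call a cluster *wide* if it meets at least $B/(2K)$ blocks. The other clusters together meet at most $B/2$ blocks. Hence some block meets only wide clusters. In that block, take an unbalanced set $S\subseteq G$ with $|S|\le q'$, and let $h$ be the vector in (3), extended by zeros. Put
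$$\ell=\tfrac12\sqrt{\log n},\qquad D=\frac{\Delta\sqrt{\log n}}{20\kappa\sqrt q}.$$
Set $\beta_j=2D\,\mathrm{sign}(h_j)$ on $S$, and $\beta_j=0$ on all other block covariates. Since $\Delta\le\sqrt3q$, (4) gives
$$ND^2\le n^{1/10}\log n.\tag{10}$$

**The event.** For each wide cluster $A_k$, form $J_k$ by choosing one of its members from each other block that it meets. Then $|J_k|\ge B/(2K)-1\ge n^{0.95}/32$, and the $W_j$, $j\in J_k$, are independent standard normal variables.

We have $\Pr(|W_j|\ge2\ell)\ge n^{-1/2}/(2\sqrt{\log n})$. As $n\ge2^{80}$, the expected number of $j\in J_k$ with $|W_j|\ge2\ell$ is at least $n^{1/3}$. By Chebyshev's inequality, with probability at least $1-4Kn^{-1/3}\ge1-4n^{-1/4}$,
$$\#\{j\in J_k:|W_j|\ge2\ell\}\ge\tfrac12n^{1/3}\quad\text{for every wide }A_k.\tag{11}$$
By (3), $h^{\mathrm T}W$ is centered normal with variance at most $12q\kappa$. Hence
$$h^{\mathrm T}W\le\ell\Delta/2\tag{12}$$
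fails with probability at most $\frac12\exp\{-\Delta^2\log n/(384q\kappa)\}\le\frac12n^{-c}$. Here we used $\Delta\ge q/(34K)$ and $\kappa K^2\le1$. Assume (11) and (12) from now on.

**Ordering of the subgradient.** Let $b=\hat\beta_P$, and let $z$ be as in (5). For every symmetry $\pi$ of $P$, we have $z^{\mathrm T}(\pi b-b)\le0$. A sign change gives $z_jb_j\ge0$. A signed transposition within a cluster then gives
$$(|z_j|-|z_{j'}|)(|b_j|-|b_{j'}|)\ge0.$$

Let $v$ be the restriction of $b-\beta$ to the block covariates, and suppose that $\|v\|_2<D$. Then $b_j\,\mathrm{sign}(h_j)>D$ on $S$, while $|b_j|<D$ on all other block covariates. For a wide cluster, put $\ell_k=\max_{j\in A_k\setminus S}|z_j|$. The ordering gives $z_j\,\mathrm{sign}(h_j)\ge\ell_k$ on $S\cap A_k$. Summing over the clusters that meet $G$, all of which are wide, we obtain
$$h^{\mathrm T}z\ge\sum_k\ell_k\Delta_k.\tag{13}$$

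**The levels cannot be small.** The members of $J_k$ lie in different blocks, and each row of $\Gamma$ has squared length at most $N$. By (5),
$$\sum_{j\in J_k}(W_j-z_j)^2\le N\|v\|_2^2<ND^2.$$
If $\ell_k<\ell$, then (11) makes the left side at least $n^{1/3}(\log n)/8$, contradicting (10). Thus $\ell_k\ge\ell$ for every wide cluster.

**Conclusion.** By (3), (5), (12) and (13),
$$-2\kappa h^{\mathrm T}(b-\beta)=h^{\mathrm T}z-h^{\mathrm T}W\ge\ell\Delta/2.$$
It follows that $\|v\|_2\ge\Delta\sqrt{\log n}/(8\kappa\sqrt{6q})>D$, a contradiction.

Therefore $\|b-\beta\|_2\ge\|v\|_2\ge D$. By orthogonality and $\Gamma\succeq2\kappa I$, we also have $\|X(b-\beta)\|_2^2\ge2\kappa D^2$. Since $\Delta\ge q/(34K)$ and $\log p\le2\log n$, these are the bounds (2). □

It remains to find unbalanced sets. We use the Hales–Jewett theorem [6]: for all $q\ge2$ and $L\ge1$, there is $d$ such that every $L$-coloring of $\{1,\dots,q\}^d$ contains a monochromatic combinatorial line. Such a line lets a nonempty set of coordinates run together through $1,\dots,q$ and fixes the others. Two points lie on at most one combinatorial line, so these lines form a line system. The induction below follows the pattern of Shelah's cube lemma [12].

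**Lemma 5.** *For all $M$ and $L$, there are $M$ line systems with the following property. Whenever the points and lines of their product are colored with $L$ colors, there are lines $e_1,\dots,e_M$ of the factors such that, inside $e_1\times\dots\times e_M$, all points have one color and the color of a line depends only on its direction.*

*Proof of Lemma 5.* For $M=0$, the product is a single point. For $M\ge1$, take the first $M-1$ factors from the induction hypothesis with $L^2$ colors. Let their product $Q$ have $a$ points and lines in total. By the Hales–Jewett theorem, we can choose the last factor so that every $L^a$-coloring of its points has a monochromatic line.

Given a coloring of the full product, color each point $x$ of the last factor by the whole coloring of the layer $Q\times\{x\}$. We obtain a line $e_M$ whose $q$ layers are colored identically.

Color the lines of $Q$ as in these layers. Color each point $x'$ of $Q$ by a pair: its color in these layers, and the color of the line $\{x'\}\times e_M$. The induction hypothesis now provides $e_1,\dots,e_{M-1}$. □

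We decrease $c$ so that $c\le1/8$. Since $n\ge2^{80}$, we then have
$$4n^{-1/4}+\tfrac12n^{-c}+n^{-1}\le\tfrac23n^{-c}.\tag{14}$$

*Proof of Theorem 2.* Use Example 1, and choose $n_0$ so large that (4) holds and $\log p\ge N$. The weights in Lemma 3 take $M\le\kappa^{-1/2}+1$ values. This proves (a).

For (b), regard the clusters of the lines as colors, and color the points arbitrarily. As $K\le M-1$, Lemma 5 gives a box in which the cluster of a line depends only on its direction. Some cluster receives at least $\lceil M/K\rceil\ge2$ directions. It therefore receives two directions $l>l'$ with $l-l'\ge M/(2K)$.

A two-dimensional face of the box in these directions is a grid contained in one cluster. Let $S$ consist of its $q$ lines in direction $l$. Then
$$\Delta=\frac{q(l-l')}{10M}\ge\frac q{20K},$$
so $S$ is unbalanced. Lemma 4 and (14) complete the proof. □

*Proof of Corollary 1.* Under Condition 1, any Lasso with a positive penalty has finite $R(P)$. This follows from the two cases after (7), with $\|\epsilon\|_2$ in place of $Z$. Together with Lemma 1, it gives $0<R_\infty<\infty$.

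The upper bound follows from Theorem 1. The ratio is always at least $1$, which gives the lower bound for $K>\kappa^{-1/2}$. For smaller $K$, the event in Theorem 2(b) has probability at least $1/3$. Comparing with Theorem 2(a) gives $R_K/R_\infty\ge c/(\kappa K^2)$. □

*Proof of Theorem 3.* Use Example 2. Since $N=2q$, (4) holds, and part (a) follows from Lemma 3 and Theorem 1.

For (b), divide the $2q$ lines among $K$ clusters. Suppose that a nonempty cluster $A_k$ contains $n_k$ lines, of which $m_k$ are rows. Let $S_k$ consist of its $\lceil n_k/2\rceil$ lines with the largest $\nu_e$, and let $t_k=\min_{e\in S_k}\nu_e$. Then
$$g_k:=\sum_{S_k}\nu_e-\sum_{A_k\setminus S_k}\nu_e\ge\sum_{A_k}|\nu_e-t_k|\ge\frac{m_k^2-1}{16q}.$$
The last step uses the spacing $1/(4q)$ of the rows, and the fact that $m_k$ distinct integers have total distance at least $(m_k^2-1)/4$ from any real number. Since $\sum_km_k=q\ge340K^2$,
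$$\sum_kg_k\ge\frac{q^2/K-K}{16q}\ge\frac q{17K}.$$

Remove $\lfloor g_k/8\rfloor$ lines from each $S_k$, which is possible because $g_k\le2|S_k|$. Let $S$ be the union of the remaining lines. Each removal lowers the difference defining $g_k$ by less than $4$. Hence $\Delta_k\ge g_k/2\ge0$, and $S$ is unbalanced. Moreover,
$$|S|\le q+\frac K2-\Big(\frac q{136K}-K\Big)\le q-1.$$
Lemma 4 with $q'=q-1$ proves (b).

For (c), take the $(q-1)$-sparse coefficients that Lemma 4 provides when all block covariates form one cluster. Add a coefficient $t$ on the isolated covariate. For a block covariate $j$, the inner product $X_j^{\mathrm T}y$ does not depend on $t$, while the norm of the centered response tends to infinity with $t$.

Thus, for large $t$, with probability at least $1-1/n$ every block covariate has absolute sample correlation with $y$ below all thresholds. The clustering step then places all block covariates in $A_K$. For every choice of tuning parameters, the penalty (1) is therefore invariant under sign changes and under permutations of the block covariates. Lemma 4 with one cluster, together with (14), proves (c). □
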